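# Remember the Drift, or Call It Twice: Sharp Worst-Case Orders for Semigroup-Factorized SPDE Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

The BRiSE solver of Hu, Xu and Li advances a semilinear SPDE with additive noise using one drift evaluation and one learned correction per step. Its proved strong order is $1/2$. We determine how far any correction can raise this order. We consider $N$ uniform steps, zero initial data, noise eigenvalues $q_k\asymp k^{-\alpha}$ with $\alpha>1$, and decay rates $1+\lambda_k\asymp k^\beta$. The root-mean-square error is maximized over time, over the Galerkin dimension, and over drifts with $s\ge3$ bounded Fréchet derivatives. Training may make $\exp(N^{o(1)})$ drift queries, or may be unrestricted and return $\exp(N^{o(1)})$ bits. Up to factors $N^{o(1)}$, we prove three pairs of matching bounds. Memoryless corrections that are uniformly Lipschitz in the state have optimal order $1$, which the zero correction already attains. Arbitrary corrections, given the whole noise path and all past drift values, have optimal order
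$$\min\{3/2,\ (1+\alpha+\beta)/2\}.$$
An explicit secant rule attains this order with one Jacobian as its only training datum. With a second drift evaluation per step, the optimal order is $3/2$, attained without training and uniformly in the stiffness.

## 1 Introduction

### 1.1 Background and Motivation

A learned time integrator exchanges online work for offline training. BRiSE [1] is a clear example. It samples the stochastic convolution, evaluates the drift once at the current numerical state, and lets a network supply the rest of the forcing on the interval. Its temporal error estimate has order $1/2$, and the hypotheses of that estimate also hold for the zero network. The estimate therefore does not measure what learning contributes.

There is reason to hope for much more. The network receives the time integral of the noise innovation, which is the random input of classical schemes of order $3/2$. Those schemes multiply this integral by the drift Jacobian, or imitate the product with extra stages. BRiSE has no Jacobian and no extra stage at run time. The missing information must come from training or from the drift values seen along the computed path. We determine how much each source can supply.

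### 1.2 Related Work

**Classical integrators.** The zero correction gives the accelerated exponential Euler method [2]. Its order one is known for colored noise [3] and, up to an arbitrarily small loss, for one-dimensional white noise [4, 5]. For finite-dimensional equations with additive noise, two Runge–Kutta stages give order $3/2$ [6]. The SPDE schemes of [7, 8] approach order $3/2$ using derivatives or several stages. They also cover multiplicative noise, but require much more spatial regularity than a finite trace.

**Lower bounds.** The barriers in [4, 9] restrict what a solver observes of the noise. Our solvers may observe all of it. The bounds in [10, 11] show that approximating general operators requires very large networks. They motivate our construction, but do not cover a solver that keeps querying the true drift after training. We know of no earlier determination of the optimal order for such SPDE solvers.

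**Borrowed techniques.** Our scheme builds on the exponential Adams–Bashforth method [12]. Its Jacobian update is a rank-one secant update [13] of least-mean-squares type, and splitting its error into lag and gradient noise is classical [14]. The dyadic conditioning in Lemma 4.1 follows the spirit of stochastic sewing [15]. Lemma 4.3 uses a Shearer-type information inequality and is analogous to the removal of auxiliary input from random oracles [16].

### 1.3 Main Contributions

The following results hold in the worst-case model of Section 2, for trace-class noise with power-law spectra and training budgets $\exp(N^{o(1)})$.

- **A barrier for the published architecture.** With a bounded Lipschitz constant in the state, no memoryless network improves on the order of exponential Euler. The lower bound also holds for white noise.
- **The optimal order with one drift call.** We prove that it is $\min\{3/2,(1+\alpha+\beta)/2\}$, and we attain it with a secant rule inside the BRiSE decoder.
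- **A separation from two calls.** One further evaluation gives order $3/2$, up to logarithms, with a constant depending only on the trace of the covariance. If $\alpha+\beta<2$, this untrained scheme beats every trained single-call solver by a power of $N$.

### 1.4 Organization

Section 2 defines the model. Section 3 constructs the schemes and states the theorems. Section 4 proves them, and Section 5 discusses their scope.

## 2 Preliminaries

### 2.1 Problem Setup

Consider $du=(Au+F(u))\,dt+dW^Q$ on $[0,1]$ with $u(0)=0$. As in [1], $-A$ and $Q$ have a common eigenbasis, with eigenvalues $0\le\lambda_1\le\lambda_2\le\cdots$ and $q_k>0$. Unless stated otherwise,
$$q_k\asymp k^{-\alpha},\qquad 1+\lambda_k\asymp k^\beta,\qquad \alpha,\beta\ge0. \tag{1}$$
The Laplacian in dimension $d_{\rm sp}$ has $\beta=2/d_{\rm sp}$. The noise has finite trace exactly when $\alpha>1$.

We work in the Galerkin space $\mathbb R^K$, with Euclidean norm $|\cdot|$ and basis $(e_k)$. Put $E_t=\operatorname{diag}(e^{-\lambda_kt})$. The solution is $a+z$, where
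$$dz_k=-\lambda_kz_k\,dt+\sqrt{q_k}\,dW_k,\quad z(0)=0,\qquad a(t)=\int_0^tE_{t-r}F(a(r)+z(r))\,dr,$$
and the $W_k$ are independent Brownian motions. Fix an integer $s\ge3$. The drift class $\mathfrak D$ consists of the $C^s$ maps $F:\mathbb R^K\to\mathbb R^K$ with $\sup_u\|D^jF(u)\|\le1$ for $0\le j\le s$. Here $\|\cdot\|$ is the operator norm of a linear or multilinear map.

### 2.2 Solvers and Training Budgets

Let $H=1/N$, $t_n=nH$, $E=E_H$ and $z_n=z(t_n)$. Fix a degree $M\ge1$. The BRiSE decoder is
$$\hat a(t)=\int_0^tE_{t-r}f(r)\,dr,\qquad f(t_n+r)=G_n+\sum_{j=1}^M(r/H)^jc_{n,j}\quad(0\le r<H), \tag{2}$$
where $x_n=\hat a(t_n)$ and $G_n=F(x_n+z_n)$.

A **single-call solver** computes $c_n=(c_{n,j})_j$ from a trained parameter $\theta$, the entire path $z$, and $G_0,\dots,G_n$. The rule may depend on $N$, $K$ and the spectra, but not otherwise on $F$. The solver is **$L$-memoryless** if $c_n$ depends only on $n$, $\theta$, $x_n$ and $z|_{[t_n,t_{n+1}]}$, and its dependence on $x_n$ satisfies
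$$\sum_j|c_{n,j}(x)-c_{n,j}(x')|\le L|x-x'|.$$
This includes BRiSE with a Lipschitz network, the setting of the sensitivity analysis in [1].

Training produces $\theta$ from $F$ and a random seed independent of $z$. It has **budget $m\ge1$** if either of the following holds.

- **(Q)** It makes at most $m$ adaptive queries, each returning $F,DF,\dots,D^sF$ at one point.
- **(B)** It has unrestricted access to $F$, but $\theta$ takes at most $2^m$ values.

Residual training with backpropagation is covered by (Q). Any network stored in $m$ bits is covered by (B), even if it was trained on exact solutions. All rules are assumed measurable.

Write $\|\cdot\|_2,\|\cdot\|_4,\|\cdot\|_8$ for the norms of $L^2(\Omega),L^4(\Omega),L^8(\Omega)$. The error of a solver, including the randomness of its training, is
$$\operatorname{err}=\sup_{F\in\mathfrak D}\ \sup_{t\le1}\|a(t)-\hat a(t)\|_2 .$$
Lower bounds for this quantity also hold for the norm in [1], where the time supremum is inside the expectation.

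## 3 Methodology

In the lower bounds, $m=m_N$ is any sequence with $\log m_N\le N^{o(1)}$. Constants $c,C>0$ may depend on $s$, $M$ and the spectra, but not on $N$, $K$, $m$ or $L$.

### 3.1 Memoryless Corrections

We begin with the architecture as published.

**Theorem 3.1 (Order-one barrier).** *Assume (1).*

*(i) Let $1\le L\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. For all large $N$ and all $K\ge\log_2(mN^2)+3$, every $L$-memoryless solver with budget $m$ satisfies*
$$\operatorname{err}\ge L^{-1/2}N^{-1}\log^{-C}(mN).$$

*(ii) If $\alpha>1$, the choice $c_n=0$ satisfies $\operatorname{err}\le CN^{-1}\log^C(eN)$ for all $N$ and $K$.*

Part (ii) is the familiar rate of exponential Euler, included to show that (i) is sharp for bounded $L$.

### 3.2 Secant Memory

The noise features of BRiSE are
$$\eta_n=z_{n+1}-Ez_n,\qquad J_n=\int_0^H\big(z(t_n+r)-E_rz_n\big)\,dr.$$
Let $V$ be the diagonal covariance of $\eta_n$. Define
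$$\vartheta_k=\frac H2\coth\frac{\lambda_kH}2-\frac1{\lambda_k},\qquad \Theta=\operatorname{diag}(\vartheta_k),\qquad \zeta_n=J_n-\Big(\frac H2I+\Theta\Big)\eta_n,$$
with $\vartheta_k=0$ if $\lambda_k=0$. Our schemes use only the linear channel of the decoder:
$$c_{n,1}=G_n-G_{n-1}+2w_n/H,\qquad c_{n,j}=0\quad(j\ge2),\qquad G_{-1}=G_0. \tag{3}$$
The vector $w_n$ should approximate $DF(x_n+z_n)\zeta_n$. We estimate the Jacobian from past drift differences.

For stiff modes, the predictable increment $(E-I)z_n$ can be as large as $\eta_n$, and it is correlated with the current estimate. We therefore split it by age and pair each piece with an older estimate. For $d=1,2,4,\dots$, put
$$n_d=\max(n-2d,0),\qquad y_{n,d}=(E-I)\sum_{d\le l<2d,\ l\le n}E^{l-1}\eta_{n-l},$$
so that $\sum_dy_{n,d}=(E-I)z_n$.

Let $\Gamma=\operatorname{diag}(\gamma_k)$, with $\gamma_k=1/(144k\log(eN))$ for $k\le N$ and $\gamma_k=0$ otherwise. Let $\operatorname{clip}$ denote radial projection onto the ball of radius $H$. The **secant rule** is
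$$\begin{aligned}
w_n&=\operatorname{clip}(\widehat B_n\zeta_n),\qquad \widehat B_0=DF(0),\\
\widehat B_{n+1}&=\widehat B_n+\Big(G_{n+1}-G_n-\widehat B_n\eta_n-\sum_d\widehat B_{n_d}y_{n,d}\Big)\eta_n^\top V^{-1}\Gamma .
\end{aligned} \tag{4}$$
It is a single-call solver with budget one.

**Theorem 3.2 (Optimal single-call order).** *Assume (1) with $\alpha>1$, and put $p=\min\{3/2,(1+\alpha+\beta)/2\}$.*

*(i) For all large $N$ and all $K\ge12N$, every single-call solver with budget $m$ satisfies*
$$\operatorname{err}\ge N^{-p}\log^{-C}(mN).$$

*(ii) For all $N$ and $K$, the secant rule satisfies*
$$\operatorname{err}\le CN^{-p}\log^C(eN).$$

### 3.3 A Second Drift Call

If one more evaluation is allowed, we use (3) with
$$w_n=\operatorname{clip}\big(F(x_n+z_n+\zeta_n)-G_n\big). \tag{5}$$

**Theorem 3.3 (Optimal two-call order).** *Assumption (1) is not needed here.*

*(i) Rule (5) satisfies $\operatorname{err}\le CN^{-3/2}\log^C(eN)$, where $C$ depends only on a bound for $\sum_kq_k$.*

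*(ii) For $K\ge2$ and all large $N$, every choice of coefficients in (2), even with full knowledge of $F$ and $z$, has $\operatorname{err}\ge cN^{-3/2}$.*

## 4 Further Theoretical Analysis

We first prove the upper bounds. We then construct drifts for which training is uninformative and derive the two barriers.

### 4.1 Analytical Setting

The symbol $\lesssim$ hides constants. The symbol $\lessapprox$ also hides fixed powers of $\log(eN)$. Let $\mathcal F_n$ be generated by the noise up to $t_n$, with conditional expectation $\mathbb E_n$. Since $x^l(1-x)\le1/(l+1)$ for $x\in[0,1]$ and $l\ge0$,
$$\|E_{t+h}-E_t\|\le h/(t+h). \tag{6}$$

Consider (3) with $\mathcal F_{n+1}$-measurable $w_n$ and $|w_n|\le H$. Then $|f|\le5$, so (6) gives
$$|\hat a(t+h)-\hat a(t)|\le5h\big(1+\log(1+1/h)\big).$$
The increments of $z$ are Gaussian with second moment at most $2h\sum_kq_k$. For trace-class noise, $\hat u=\hat a+z$ therefore satisfies
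$$\|\hat u(t+h)-\hat u(t)\|_8\lesssim h^{1/2},\qquad |\hat a(t+h)-\hat a(t)|\lessapprox H\ \text{ if }h\le H. \tag{7}$$
Write $B_n=DF(\hat u(t_n))$ and $B'_n=D^2F(\hat u(t_n))$.

The inequality $0\le\coth x-1/x\le\min(1,x/3)$ gives $0\le\vartheta_k\le H(1-e^{-\lambda_kH})$. Hence
$$\|\Theta z_n\|_4\lesssim H^{3/2},\qquad \operatorname{Cov}\zeta_n\preceq CH^2V,\qquad V_{kk}\le q_kH. \tag{8}$$
The vector $\zeta_n$ is centered, Gaussian and independent of $\mathcal F_n$.

### 4.2 Reduction to One Linear Term

**Lemma 4.1 (Stiffness-uniform reduction).** *In this setting, suppose that $\|w_n\|_2\lessapprox H^{3/2}$. Then, uniformly in $K$ and $(\lambda_k)$,*
$$\sup_t\|a(t)-\hat a(t)\|_2\lessapprox H^{3/2}+\max_{n\le N}\Big\|\sum_{i<n}E^{n-1-i}(B_i\zeta_i-w_i)\Big\|_2 .$$

*Proof.* Call a sequence $(v_n)$ *negligible* if $\max_n\|\sum_{i<n}E^{n-1-i}v_i\|_2\lessapprox H^{3/2}$. This holds if $\sum_n\|v_n\|_2\lessapprox H^{3/2}$. By summation by parts and (6), it also holds if $v_n=T_{n+1}-T_n$ with $\|T_n\|_2\lessapprox H^{3/2}$.

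*Step 1: interval defects.* By Grönwall's inequality, it suffices to bound $\int_0^tE_{t-r}(F(\hat u(r))-f(r))\,dr$. The difference $F(\hat u)-f$ has $L^2$ norm $\lessapprox H^{1/2}$, so we may take $t=t_n$. By (6), replacing $E_{t_n-r}$ with $E^{n-1-i}$ on step $i$ costs $\lessapprox H^{3/2}$ in total.

Define the trapezoidal defect
$$\mathcal T_ng=\int_{t_n}^{t_{n+1}}g\,dr-\frac H2\big(g(t_n)+g(t_{n+1})\big).$$
From (3),
$$\int_{t_n}^{t_{n+1}}(F(\hat u)-f)\,dr=\mathcal T_nF(\hat u)-w_n+\frac H2(G_{n+1}-2G_n+G_{n-1}).$$
The last term is negligible. It remains to show that $\mathcal T_nF(\hat u)-B_n\zeta_n$ is negligible.

*Step 2: expansion.* The definition of $\Theta$ gives $\mathcal T_0E_\cdot=\Theta(E-I)$. Therefore
$$\mathcal T_nz=\zeta_n+\Theta(z_{n+1}-z_n).$$
For a path $y$ on $[0,H]$, put
$$\mathcal Q(y)=\tfrac12\mathcal T_0\big[(y-y(0))^{\otimes2}\big]-(y(H)-y(0))\otimes\Theta y(H),$$
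and let $X_n=\mathcal Q(z(t_n+\cdot))$. Expand $F(\hat u)$ to second order and $B_{n+1}-B_n$ to first order. By (7) and (8),
$$\mathcal T_nF(\hat u)-B_n\zeta_n=B_n\mathcal T_n\hat a+(B_{n+1}\Theta z_{n+1}-B_n\Theta z_n)+B'_nX_n+r_n,$$
with $\|r_n\|_2\lessapprox H^{5/2}$. The second and fourth terms are negligible.

*Step 3: the term $\mathcal T_n\hat a$.* Extend $E_t$ and $f$ by zero to negative times. For $t=t_n+H/2$ and $h\le H/2$, let
$$\Delta_h=\hat a(t+h)-2\hat a(t)+\hat a(t-h)=\int_0^{t+h}(E_{t+h-r}-E_{t-r})\big(f(r)-f(r-h)\big)\,dr.$$
For $r\ge h$, the last factor has $L^2$ norm $\lessapprox H^{1/2}$. For $r<h$, it is bounded by $5$. Thus (6) gives $\|\Delta_h\|_2\lessapprox H^{3/2}+H/(n+1)$. Since $\mathcal T_n\hat a=\int_0^{H/2}(\Delta_h-\Delta_{H/2})\,dh$, this term is negligible.

*Step 4: cancellation in the quadratic term.* Let $z^*$ solve the equation for $z$ with independent modes. Modes with $\lambda_k>0$ start in equilibrium, and the others start at zero. We claim that
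$$\mathbb E\,\mathcal Q(z^*(t+\cdot))=0.$$
The off-diagonal entries vanish by independence. If $\lambda_k>0$, both terms in the $k$-th diagonal entry have mean $\vartheta_kq_k(1-e^{-\lambda_kH})/(2\lambda_k)$. If $\lambda_k=0$, both have mean zero, because $\mathcal T_0$ annihilates linear functions.

Now split $z$ and $z^*$ into a propagated initial value and an independent centered part. For $0\le l\le n$, this gives
$$\mathbb E_{n-l}X_n=\mathcal Q(E_\cdot E^lz_{n-l})-\mathbb E\,\mathcal Q(E_\cdot E^lz^*(0)).$$
Measure tensors in trace norm, for which $B'_n$ is a contraction. The norm of $\mathcal Q(E_\cdot v)$ is $\lesssim H|(I-E)v|^2$. For $v=z_{n-l}$ or $v=z^*(0)$,
$$\mathbb E|(I-E)E^lv|^2\le\sum_{\lambda_k>0}\frac{q_k}{2\lambda_k}(1-e^{-\lambda_kH})^2e^{-2\lambda_klH}\lesssim\frac H{l+1}.$$
Equivalence of Gaussian moments yields $\|\mathbb E_{n-l}X_n\|_4\lesssim H^2/(l+1)$. Also $\|X_n\|_4\lesssim H^2$. Taking $l=n$ shows that $B'_n\mathbb EX_n$ is negligible.

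Write $X_n-\mathbb EX_n=\sum_dX_{n,d}$ over $d=\frac12,1,2,4,\dots$, where
$$X_{n,1/2}=X_n-\mathbb E_{n_{1/2}}X_n,\qquad X_{n,d}=(\mathbb E_{n_{d/2}}-\mathbb E_{n_d})X_n\quad(d\ge1).$$
Then $\|X_{n,d}\|_4\lesssim H^2/d$. By (7), replacing $B'_n$ with $B'_{n_d}$ at level $d$ costs $\lesssim N\sqrt{dH}\,H^2/d$.

The vector $B'_{n_d}X_{n,d}$ is $\mathcal F_{n+1}$-measurable and centered given $\mathcal F_{n_d}$. The weighted sum of these vectors thus splits into $2d+1$ orthogonal sums, and has norm $\lesssim\sqrt{Nd}\,H^2/d$. Both bounds equal $H^{3/2}d^{-1/2}$, which is summable over dyadic $d$. ∎

**Proof of Theorem 3.3.** For (5), we have $|w_n|\le|\zeta_n|$ and
$$|w_n-B_n\zeta_n|\le|\zeta_n|^2+|\zeta_n|^4/H^3.$$
The right side has $L^2$ norm $\lesssim H^3$, so Lemma 4.1 gives (i).

For (ii), take $F(u)=\sin(u_1)e_2$. On $[0,H]$,
$$a_2(t)=\sqrt{q_1}\int_0^tW_1(r)\,dr+O(H^{5/2})\quad\text{in }L^2(\Omega).$$
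The function $r\mapsto\hat a_2(Hr)$ lies in a deterministic subspace of $L^2(0,1)$ of dimension at most $M+1$. The mean squared distance of integrated Brownian motion from such a subspace is at least the sum of its covariance eigenvalues beyond the first $M+1$. This sum is positive, and Brownian scaling gives (ii). ∎

**Proof of Theorem 3.1(ii).** The choice $c_n=0$ is (3) with $w_n=-\frac H2(G_n-G_{n-1})$. In Lemma 4.1, the terms $B_i\zeta_i$ contribute $O(H)$ by orthogonality. The terms $w_i$ contribute $\lessapprox H$ by summation by parts. ∎

### 4.3 Tracking the Jacobian

In this subsection, random matrices are measured in the Hilbert–Schmidt norm. Put
$$\Phi(t)=\sum_je^{-2\lambda_jt}j^{-\alpha}\min(1,jH).$$

**Lemma 4.2 (Tracking estimate).** *Assume (1) with $\alpha>1$. Uniformly in $t\ge0$ and $n\le N$, rule (4) satisfies*
$$\|E_t(\widehat B_n-B_n)V^{1/2}\|_2^2\lessapprox H^2+H\Phi(t).$$

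*Proof.* Fix $t$, and set
$$Z_n=E_t(\widehat B_n-B_n)V^{1/2},\qquad b_n=E_tB_nV^{1/2},\qquad \xi_n=V^{-1/2}\eta_n.$$
The quantity $\mathsf Z=\max_n\|Z_n\|_2$ is finite by induction in (4). Applying $E_t$ to the bracket in (4) gives $-Z_n\xi_n+g_n+g'_n$, where
$$\begin{aligned}
g_n&=-\sum_dZ_{n_d}V^{-1/2}y_{n,d},\\
g'_n&=E_t\Big[G_{n+1}-G_n-B_n(z_{n+1}-z_n)+\sum_d(B_n-B_{n_d})y_{n,d}\Big].
\end{aligned}$$
The Gaussian vector $y_{n,d}$ is independent of $\mathcal F_{n_d}$, and (6) gives $\operatorname{Cov}y_{n,d}\preceq V/d$. Together with (7), this implies
$$\|g_n\|_2\le\mathsf Z\sum_dd^{-1/2}\le4\mathsf Z,\qquad \|g'_n\|_4\lessapprox H.$$

Define
$$R_n=\mathbb E_n[g'_n\xi_n^\top],\qquad D_n=Z_n(I-\xi_n\xi_n^\top)+(g_n+g'_n)\xi_n^\top-R_n.$$
Since $g_n$ is $\mathcal F_n$-measurable, $(D_n)$ is a martingale difference sequence. The update becomes
$$Z_{n+1}+b_{n+1}=(Z_n+b_n)(I-\Gamma)+(b_n+D_n+R_n)\Gamma.$$
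With $\Gamma_l=\Gamma(I-\Gamma)^{l-1}$ and $Z_0=0$, we obtain
$$Z_n=\Big[(b_0-b_n)(I-\Gamma)^n+\sum_{l=1}^n(b_{n-l}-b_n)\Gamma_l\Big]+\sum_{l=1}^nD_{n-l}\Gamma_l+\sum_{l=1}^nR_{n-l}\Gamma_l. \tag{9}$$

*The last sum.* Bessel's inequality gives $\|R_n\|_2\le\|g'_n\|_2$, and $\|\Gamma_l\|\le1/l$. This sum therefore has norm $\lessapprox H$.

*The martingale.* For a fixed matrix $Z$ and a standard normal vector $\xi$,
$$\mathbb E|Z(I-\xi\xi^\top)e_k|^2=\|Z\|_{\rm HS}^2+|Ze_k|^2.$$
Hence $\|D_ne_k\|_2\le6\mathsf Z+C\|g'_n\|_4$ for every $k$. Moreover,
$$\sum_{k,l}(\Gamma_l)_{kk}^2\le\sum_k\gamma_k\le\frac1{144}.$$
By orthogonality, the middle sum has norm at most $\mathsf Z/2+C\max_n\|g'_n\|_4$.

*The lag.* Each column of the bracket in (9) is a convex combination, so Jensen's inequality applies column by column. For $1\le l,n\le N$, the weights satisfy
$$V_{kk}(\Gamma_l)_{kk}\lessapprox H\max(k,l)^{-\alpha-1},\qquad V_{kk}(1-\gamma_k)^n\lessapprox H\max(k,n)^{-\alpha}.$$
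For any matrix $B$ and nonnegative nonincreasing sequences $(\mu_j)$ and $(\mu'_k)$,
$$\sum_{j,k}\mu_jB_{jk}^2\mu'_k\le\|B\|^2\sum_j\mu_j\mu'_j.$$
Indeed, for indicators of initial segments this follows from the row and column bounds on $B$, and the general case is a positive combination of these.

By (7), $\mathbb E\|B_n-B_{n-l}\|^2\lesssim lH$. The squared norm of the bracket is therefore
$$\lessapprox H^2\sum_je^{-2\lambda_jt}\Big(n\max(j,n)^{-\alpha}+\sum_{l\le n}l\max(j,l)^{-\alpha-1}\Big)\lesssim H\Phi(t).$$
The last step uses $\alpha>1$, which bounds the parenthesis by $Cj^{-\alpha}\min(j,N)$. Taking the maximum over $n$ in (9) and absorbing $\mathsf Z/2$ finishes the proof. ∎

**Proof of Theorem 3.2(ii).** Apply Lemma 4.2 at $t=0$, use (8), and condition on $\mathcal F_n$. This gives
$$\|\widehat B_n\zeta_n\|_2\lessapprox H^{3/2},\qquad \big\||\widehat B_n\zeta_n|\,|\zeta_n|\big\|_2\lessapprox H^3.$$
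In particular, Lemma 4.1 applies. The vectors $B_n\zeta_n-w_n$ are martingale differences, because they are odd in $\zeta_n$.

Write $w_n=\pi_n\widehat B_n\zeta_n$, with $\pi_n\in[0,1]$ and $1-\pi_n\le|\widehat B_n\zeta_n|/H$. Then
$$B_n\zeta_n-w_n=\pi_n(B_n-\widehat B_n)\zeta_n+(1-\pi_n)B_n\zeta_n,$$
so $\|E_t(B_n\zeta_n-w_n)\|_2^2\lessapprox H^4+H^3\Phi(t)$. Summing over $t=0,H,\dots,1-H$ yields
$$\operatorname{err}^2\lessapprox H^3+H^2\sum_j\frac{j^{-\alpha}\min(1,jH)}{1+\lambda_j}\lessapprox H^3+H^{1+\alpha+\beta}.\qquad∎$$

### 4.4 Removing the Training Phase

Both barriers are proved by contradiction along a sequence $N\to\infty$. We write *w.h.p.* for "with probability tending to one". We use four standard facts.

- **(F1)** For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$ [17].
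- **(F2)** A Gaussian vector $X\in\mathbb R^n$ with any mean and covariance $\succeq vI$, where $v>0$, satisfies $\mathbb P(|X|^2\le nv/2)\le8/n$. This follows from Anderson's and Chebyshev's inequalities.
- **(F3)** If $n$ coefficients of a Rademacher sum have modulus at least $\rho>0$, every open interval of length $2\rho$ has probability at most $n^{-1/2}$ [18].
- **(F4)** Given its node values, $z_k$ is its conditional mean plus independent centered Gaussian bridges, one for each step. The mean combines the two endpoint values with nonnegative weights of sum at most one. If $\lambda_kH\le1$, the bridge covariance at $r\le r'$ is
$$q_k\frac{\sinh(\lambda_kr)\sinh(\lambda_k(H-r'))}{\lambda_k\sinh(\lambda_kH)}\asymp q_k\frac{r(H-r')}H.$$

**The random drift.** We place an independent affine map in each orthant of the first few modes. Set
$$\ell=\lceil\log_2(mN^2)\rceil,\qquad \delta=\ell^{-2-(\alpha+\beta)/2},\qquad \tau_0=\delta^2/\ell^2,\qquad \kappa=\ell^{-4}(\delta/\ell)^s.$$
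Then $\ell\to\infty$ and $\ell=N^{o(1)}$. Take disjoint sets $\mathcal I,\mathcal O\subset\{\ell+1,\dots,K\}$ with $\sum_{k\in\mathcal I}q_k\lesssim1$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. For $\sigma\in\{\pm1\}^\ell$, put $\psi_\sigma(u)=\prod_{k\le\ell}\varphi(\sigma_ku_k/\delta)$, and define
$$F(u)=\kappa\,\varphi\big(2-|u_{\mathcal I}|^2/\ell^2\big)\sum_\sigma\psi_\sigma(u)\,U_\sigma(u_{\mathcal I}). \tag{10}$$
The maps $U_\sigma:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal O}$ are i.i.d., affine, and independent of $z$ and the training seed. We will choose their law so that, w.h.p., $\|DU_\sigma\|+|U_\sigma(0)|\le2\ell^2$ for all $\sigma$.

The functions $\psi_\sigma$ have disjoint supports. On the event just described, all derivatives of $F$ up to order $s$ are therefore $\lesssim\kappa(\ell/\delta)^s\ell^3=1/\ell$. Thus w.h.p. $F$ and all partial sums in (10) belong to $\mathfrak D$. Off this event, training may be defined arbitrarily within its budget.

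The drift takes values in $\mathbb R^{\mathcal O}$ and does not depend on those coordinates. Consequently $a(t)=\int_0^tE_{t-r}F(z(r))\,dr$.

**The path.** Let $S$ be the set of sign patterns of the first $\ell$ coordinates of $z_1,\dots,z_N$, the values at the nodes. Let $\sigma_*$ be the pattern at the final node. The following hold w.h.p.:

- **(P1)** $\psi_{\sigma_*}(z(t))=1$ for $1-\tau_0\le t\le1$.
- **(P2)** Each of the first $\ell$ modes oscillates by at most $\delta/4$ on every step.
- **(P3)** $\sup_t|z_{\mathcal I}(t)|\le\ell$.

To see this, note that $\operatorname{Var}z_k(1)\gtrsim\ell^{-\alpha-\beta}$ for $k\le\ell$. Hence $\min_{k\le\ell}|z_k(1)|\ge2\delta$ with probability $1-O(1/\ell)$. By Doob's inequality, the oscillation of mode $k$ over a time $h$ with $\lambda_kh\le1$ has fourth moment $O(h^2)$. Union bounds with $h=\tau_0$ and $h=H$ give (P1) and (P2). Finally, (P3) follows from $\sup_t|z_k(t)|\le2\sqrt{q_k}\sup_t|W_k(t)|$.

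Let $F_S$ be (10) with the sum restricted to $S$, and put $a^S(t)=\int_0^tE_{t-r}F_S(z(r))\,dr$. In the **blind experiment**, $\theta$ is drawn from its marginal law independently of $(z,U)$, and the solver is run with drift $F_S$.

**Lemma 4.3 (Removal of training).** *Suppose that a single-call solver with budget $m$ has $\operatorname{err}\le\varepsilon\le1/N$. For every deterministic $\mathcal N\subset\{0,\dots,N\}$, the blind experiment satisfies w.h.p.*
$$\sum_{n\in\mathcal N}|x_n-a^S(t_n)|^2\le\ell^2|\mathcal N|\,\varepsilon^2. \tag{11}$$

*Proof.* Consider first the true experiment. Markov's inequality on the event $F\in\mathfrak D$ gives (11) w.h.p., with $a$ in place of $a^S$. Applied to all nodes, it shows that w.h.p. the first $\ell$ coordinates of every $x_n$ are at most $\ell N^{-1/2}\le\delta/4$ in modulus.

Together with (P2), this implies that $F=F_S$ at all the points $x_n+z_n$ and $z(t)$. Thus (11) holds w.h.p. for the run with drift $F_S$ and the trained $\theta$. This event depends only on $(\theta,z,U_S)$, where $U_S=(U_\sigma)_{\sigma\in S}$. It remains to show that making $\theta$ independent changes the law of this triple by $o(1)$ in total variation.

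The set $S$ is independent of $(\theta,U)$. By symmetry,
$$\mathbb P(\sigma\in S)\le N2^{-\ell}\le1/(mN)\qquad\text{for each }\sigma.$$

In case (Q), resample $U_S$ and train again with the same seed. The new parameter is independent of $(z,U_S)$. Each query involves at most one $U_\sigma$, so the two parameters differ with probability at most $1/N$.

In case (B), order the sign patterns and write $\mathrm{MI}$ for mutual information. Independence of the $U_\sigma$ and the chain rule give, for each fixed set $S'$,
$$\mathrm{MI}(\theta;U_{S'})\le\sum_{\sigma\in S'}\mathrm{MI}(\theta;U_\sigma\mid U_{<\sigma}).$$
The sum over all $\sigma$ is $\mathrm{MI}(\theta;U)\le m\log2$. Averaging over $S'=S$ gives at most $1/N$, and Pinsker's inequality completes the proof. ∎

### 4.5 The Single-Call Barrier

The solver learns a linear map only on the span of its query points. Accuracy forces these points to stay close to the true path, and we show that the required time integrals remain far from their span.

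**Proof of Theorem 3.2(i).** If $\alpha+\beta\ge2$, use Theorem 3.3(ii). Otherwise $\beta<1$. Take
$$\mathcal O=\{N+1,\dots,2N\},\qquad \mathcal I=\{2N+1,\dots,12N\}.$$
Let $U_\sigma$ be linear, with independent centered Gaussian entries of variance $1/N$. By (F1), all these maps have norm at most $6$ w.h.p. Put
$$q=N^{-\alpha},\qquad \tau=N^{-\beta},\qquad \varepsilon_0=\sqrt{q\tau H}=N^{-p},\qquad \varrho=\kappa\tau_0\ell^{-3}.$$
On $\mathcal I\cup\mathcal O$ we have $q_k\asymp q$, $1+\lambda_k\asymp1/\tau$ and $\lambda_kH\to0$. Since $\varrho$ is a fixed negative power of $\ell$, it suffices to refute $\operatorname{err}\le\varepsilon:=\varrho\varepsilon_0$. Assume this bound and work in the blind experiment.

Write $y=z_{\mathcal I}$. Let $\mathbf Y$ be the $10N\times N$ matrix with columns $y(t_1),\dots,y(t_N)$, and let $\mathcal V$ be its column space. For $j\in\mathcal O$, set
$$g_j(t)=e^{-\lambda_j(1-t)}\psi_{\sigma_*}(z(t)),\qquad Y_j=\int_0^1g_j(t)y(t)\,dt.$$
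The functions $g_j$ are independent of $y$, and $\int g_j^2\le\int g_j\lesssim\tau$. Let $y^{\rm lin}$ be the piecewise linear interpolant of $y$ at the nodes. Then
$$Y_j=\mathbf Y\omega_j+R_j,\qquad |\omega_j|\le\sqrt H,\qquad R_j=\int_0^1g_j\,(y-y^{\rm lin})\,dt.$$

*Step 1: the exact nodes are well conditioned.* The rows of $\mathbf Y$ are independent. A bidiagonal matrix of norm at most $2$ maps row $k$ to its independent innovations. Its covariance is therefore $\succeq V_{kk}I/4\succeq cqHI$.

In law, $\mathbf Y=\mathbf Y'+\sqrt{cqH}\,\mathbf G$, with $\mathbf G$ standard Gaussian and independent of $\mathbf Y'$. Project onto a $9N$-dimensional subspace orthogonal to the columns of $\mathbf Y'$, and apply (F1). The smallest singular value of $\mathbf Y$ is $\gtrsim\sqrt q$ w.h.p.

*Step 2: the integrals leave their span.* Write $y_k=\sqrt{q_k}W_k-\lambda_k\int_0^\cdot y_k$. By independence of the Brownian bridges, the first part contributes $\lesssim qH^2\tau$ to $\mathbb ER_{j,k}^2$. The interpolation error of the second part has $L^2$ norm $\lesssim\lambda_k\sqrt q\,H^{3/2}$. Its contribution is $\lesssim qH^3\le qH^2\tau$. Summing over $k$ gives $\mathbb E|R_j|^2\lesssim\varepsilon_0^2$.

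Next condition on $\mathbf Y$ and the first $\ell$ modes. On (P1), we have $g_j\gtrsim1$ on $[1-\tau\tau_0,1]$, which contains $\asymp\tau\tau_0N\to\infty$ steps. By (F4), the coordinates of $R_j$ are conditionally independent Gaussians with variance
$$\gtrsim\tau\tau_0NqH^3=\tau_0\varepsilon_0^2/N.$$
Apply (F2) on $\mathcal V^\perp$, which has dimension at least $9N$. With Markov's inequality, we find that w.h.p. at least half of the indices $j\in\mathcal O$ satisfy
$$|R_j|\le\ell\varepsilon_0,\qquad \operatorname{dist}(R_j,\mathcal V)\gtrsim\sqrt{\tau_0}\,\varepsilon_0. \tag{12}$$

*Step 3: moving the queries does not help.* Let $\widehat{\mathbf Y}$ have columns $\hat y_n=(x_n+z_n)_{\mathcal I}$ for $1\le n\le N$, and column space $\widehat{\mathcal V}$. Since $a^S_{\mathcal I}=0$, Lemma 4.3 gives w.h.p.
$$\|\widehat{\mathbf Y}-\mathbf Y\|\le\ell\sqrt N\,\varepsilon\le\ell\varrho\sqrt q.$$
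The smallest singular value of $\widehat{\mathbf Y}$ is thus also $\gtrsim\sqrt q$. The projection of $R_j$ onto $\widehat{\mathcal V}$ is then $\widehat{\mathbf Y}v$ with $|v|\lesssim|R_j|/\sqrt q$. For the indices in (12),
$$\begin{aligned}
\operatorname{dist}(Y_j,\widehat{\mathcal V})&\ge\operatorname{dist}(R_j,\mathcal V)-\|\widehat{\mathbf Y}-\mathbf Y\|\,(|v|+|\omega_j|)\\
&\ge(c\sqrt{\tau_0}-C\ell^2\varrho)\,\varepsilon_0\gtrsim\sqrt{\tau_0}\,\varepsilon_0 .
\end{aligned} \tag{13}$$

*Step 4: the unobserved part of the drift.* Condition on $\theta$, $z$, and all $U_\sigma$ with $\sigma\ne\sigma_*$. Reveal $U_{\sigma_*}\hat y_1,\dots,U_{\sigma_*}\hat y_N$ in order. Each $\hat y_n$ is determined by the previous answers, and the answers determine the whole run. By successive Gaussian conditioning, the restriction of $U_{\sigma_*}$ to $\widehat{\mathcal V}^\perp$ keeps its original law.

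On (P3), $a^S_j(1)$ equals $\kappa(U_{\sigma_*}Y_j)_j$ plus a known quantity. These coordinates are conditionally independent Gaussians, with variances $\kappa^2\operatorname{dist}(Y_j,\widehat{\mathcal V})^2/N$. By (13) and (F2), w.h.p.
$$|x_N-a^S(1)|\gtrsim\kappa\sqrt{\tau_0}\,\varepsilon_0.$$
Lemma 4.3 with $\mathcal N=\{N\}$ bounds the same quantity by $\kappa\tau_0\ell^{-2}\varepsilon_0$ w.h.p. This is a contradiction. ∎

### 4.6 The Memoryless Barrier

Here one unknown slope per orthant suffices. The current state carries information about that slope, so we mask it with an unknown intercept.

**Proof of Theorem 3.1(i).** Take $\mathcal I=\{i\}$ and $\mathcal O=\{o\}$, with $i=\ell+1$ and $o=\ell+2$. Let $U_\sigma(y)=\mu_\sigma y+\ell\mu'_\sigma$, with independent standard normal coefficients. All coefficients are at most $\ell$ in modulus w.h.p. Write $\mu=\mu_{\sigma_*}$ and $\mu'=\mu'_{\sigma_*}$, and put
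$$\nu=\lfloor N\tau_0/L\rfloor,\qquad h=\kappa\sqrt{q_i}\,H^{3/2},\qquad \varepsilon=\ell^{-4}h\sqrt\nu.$$
Then $\nu\to\infty$ and $\ell^{-C}L^{-1/2}H\le\varepsilon\le H$. Assume $\operatorname{err}\le\varepsilon$ and work in the blind experiment.

*Step 1: random signs.* Let $\mathcal N$ index the last $\nu$ steps. Represent the bridges of mode $i$ on these steps as $\varsigma_nb_n$, where the $b_n$ have the bridge law and the $\varsigma_n$ are independent uniform signs. Let $\bar z$ be $z$ with these bridges removed. Define
$$\begin{aligned}
\Xi_n&=\int_0^He^{-\lambda_o(H-r)}b_n(r)\,dr,\\
\bar a_n&=\kappa e_o\int_0^{t_n}e^{-\lambda_o(t_n-r)}\sum_{\sigma\in S}\psi_\sigma(\bar z(r))\,U_\sigma(\bar z_i(r))\,dr,\\
a_n^\sharp&=\bar a_n+\kappa\mu\,e_o\sum_{j\in\mathcal N,\ j<n}e^{-\lambda_o(t_n-t_{j+1})}\varsigma_j\Xi_j .
\end{aligned}$$
By (P1) and (P3), w.h.p. $a^S(t_n)=a_n^\sharp$ for all $n$. By (F4), $\kappa\Xi_n$ is centered Gaussian with variance $\asymp h^2$. Hence $\|a_n^\sharp-\bar a_n\|_2\lesssim h\sqrt\nu$.

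*Step 2: freezing the state input.* Write the solver as $x_{n+1}=Ex_n+\Psi_n(x_n)$. W.h.p., every $\Psi_n$ is $2LH$-Lipschitz. Set
$$\bar x=E^\nu x_{N-\nu}+\sum_{n\in\mathcal N}E^{N-1-n}\Psi_n(\bar a_n).$$
Lemma 4.3 and Markov's inequality give w.h.p.
$$|x_N-\bar x|\le2LH\nu\,\ell\,(\varepsilon+h\sqrt\nu),\qquad |x_N-a_N^\sharp|\le\ell\varepsilon.$$
Since $LH\nu\le\tau_0\le\ell^{-6}$, we conclude that w.h.p.
$$|\bar x-a_N^\sharp|\le2\ell^{-3}h\sqrt\nu. \tag{14}$$

*Step 3: anticoncentration.* The solver is memoryless, so $x_{N-\nu}$ does not depend on the signs, and $\Psi_n(\bar a_n)$ depends on them only through $\varsigma_n$. Let $P_n$ be half the difference between its $o$-th coordinates at $\varsigma_n=1$ and $\varsigma_n=-1$. Up to a term that does not depend on the signs, $(\bar x-a_N^\sharp)_o$ equals
$$\sum_{n\in\mathcal N}\varsigma_n\,e^{-\lambda_o(1-t_{n+1})}\,(P_n-\kappa\mu\,\Xi_n). \tag{15}$$
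The drift value cancels in $P_n$. Thus $P_n$ is a function of $\theta$, $\bar z$, $b_n$ and $\bar a_n$ alone.

Fix $n$, and condition on $\theta$, $\bar z$, all the $b_j$, and all $U_\sigma$ with $\sigma\ne\sigma_*$. Then $\bar a_n$ reveals only one linear combination $v\mu+v'\mu'$. We have $|v|\le v'$ whenever $\sup|\bar z_i|\le\ell$, which holds w.h.p. by (P3) and (F4). Given also $\bar a_n$, the slope $\mu$ is then Gaussian with variance at least $1/2$. Uniformly in $n\in\mathcal N$,
$$\mathbb P\big(|P_n-\kappa\mu\,\Xi_n|\le h/\ell\big)\le o(1)+\mathbb E\min\Big(1,\frac{Ch}{\ell\kappa|\Xi_n|}\Big)=o(1).$$

Since $\lambda_o\tau_0\to0$, w.h.p. at least $\nu/2$ coefficients in (15) have modulus at least $h/(2\ell)$. Condition on everything except the signs and apply (F3). The probability of (14) is at most $o(1)+C(\nu^{-1/2}+\ell^{-2})$, which tends to zero. This is a contradiction. ∎

## 5 Discussions and Conclusions

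**How far can the half-order estimate be improved?** For smooth drifts, $\alpha>1$ and training budgets $\exp(N^{o(1)})$, the optimal worst-case orders, uniformly in $K$, are as follows.

| Solver class | Optimal order | Attained by |
|---|---|---|
| One call, memoryless, bounded $L$ | $1$ | zero correction |
| One call, arbitrary rule | $\min\{3/2,(1+\alpha+\beta)/2\}$ | secant rule (4) |
| Two calls | $3/2$ | rule (5) |

For the Laplacian in one or two dimensions, memory alone restores order $3/2$. In three dimensions with $1<\alpha<4/3$, the three orders are distinct: $1$, $5/6+\alpha/2$ and $3/2$. Taking $\beta=0$ and $\alpha$ close to one shows that no single-call order above one holds for all trace-class problems.

**Why does training fail to raise the order?** A fresh noise path ends in one of many orthants that training could neither visit nor store. Past drift values are more useful, because they were collected near the current state. They reveal at most $N$ directions, and the remaining directions produce the exponent $(1+\alpha+\beta)/2$.

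**What remains open?** The hard drifts depend on $N$ and are not pointwise reaction terms. The barriers therefore do not exclude gains on a fixed benchmark, or gains in the error constant. We count drift evaluations and not arithmetic, and the secant rule stores matrices. Our upper bounds place the time supremum outside the expectation and require trace-class noise. The optimal single-call order for white noise is not determined here.

## References

1. B. Hu, Q. Xu, Z. Li. Learn the dynamics, not the noise: a semigroup-factorized solver for stochastic PDEs. arXiv:2611.40400.
2. A. Jentzen, P. E. Kloeden. Overcoming the order barrier in the numerical approximation of stochastic partial differential equations with additive space-time noise. *Proc. R. Soc. A* 465, 2009.
3. X. Wang, R. Qi. A note on an accelerated exponential Euler method for parabolic SPDEs with additive noise. *Appl. Math. Lett.* 46, 2015.
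4. A. Djurdjevac, M. Gerencsér, H. Kremp. Higher order approximation of nonlinear SPDEs with additive space-time white noise. arXiv:2406.03058.
5. L. Anzeletti, M. Gerencsér, H. Kremp. Overcoming the spatial order barrier for nonlinear SPDEs with additive space-time white noise. arXiv:2608.28727.
6. A. Rößler. Runge–Kutta methods for the strong approximation of solutions of stochastic differential equations. *SIAM J. Numer. Anal.* 48, 2010.
7. S. Becker, A. Jentzen, P. E. Kloeden. An exponential Wagner–Platen type scheme for SPDEs. arXiv:1309.4648.
8. C. von Hallern, R. Mißfeldt, A. Rößler. An exponential stochastic Runge–Kutta type method of order up to 1.5 for SPDEs of Nemytskii-type. arXiv:2412.08299.
9. A. M. Davie, J. G. Gaines. Convergence of numerical schemes for the solution of parabolic stochastic partial differential equations. *Math. Comp.* 70, 2001.
10. S. Lanthaler, A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
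11. S. Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794.
12. S. M. Cox, P. C. Matthews. Exponential time differencing for stiff systems. *J. Comput. Phys.* 176, 2002.
13. C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.* 19, 1965.
14. B. Widrow, J. M. McCool, M. G. Larimore, C. R. Johnson. Stationary and nonstationary learning characteristics of the LMS adaptive filter. *Proc. IEEE* 64, 1976.
15. K. Lê. A stochastic sewing lemma and applications. *Electron. J. Probab.* 25, 2020.
16. D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.
17. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001, Theorem II.13.
18. P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.
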